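# Faces and Extreme Points of Kantorovich Balls with Arbitrary Centre

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies ambiguity sets given as Kantorovich balls around a reference measure $\hat P$. For $\hat P$ with $n$ atoms, Wozabal showed that the extreme points have at most $n+3$ atoms, and later work lowered the count to the sharp value $n+1$. We replace these bounds by an exact description. For every $\hat P$ on a Borel subset of a Polish space and every nonnegative lower semicontinuous cost, we compute the dimension of the smallest face containing a given measure. This yields a necessary and sufficient condition for extremality. If $\hat P$ has finite support and the cost is a power $r\ge1$ of the metric, every extreme point is exposed; this can fail for countable support. On compact spaces, for continuous costs vanishing on the diagonal, the exposed points are characterized for every $\hat P$. Finally, for the Kantorovich metric of order one of any norm on $\mathbb R^d$, every extreme point is the sum of a restriction of $\hat P$ and a Lebesgue singular measure.

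**Keywords:** robust optimization; Kantorovich distance; extreme points; exposed points; optimal transport
**Classcode:** 46A55; 49Q22; 90C15

## 1 Introduction

The subject of this paper is the set of distributions that have to be taken into account when a stochastic program is made robust against errors in its probability model. Consider

$$
\begin{array}{rl}
\sup_{w\in\mathbb R^m}\inf_{Q\in\mathcal B} & F(w,Q)\\
s.t. & G(w,Q)\le 0,\quad \forall Q\in\mathcal B\\
& H(w)\le 0,
\end{array}\tag{1}
$$

where $\mathcal B$ is a set of probability measures on a space $\Xi$.

Throughout, $\Xi$ is a Borel subset of a Polish space with metric $\varrho$, the cost $c:\Xi\times\Xi\to[0,\infty]$ is lower semicontinuous, $\hat P\in\mathcal P(\Xi)$ is arbitrary and $\epsilon>0$. We write $\mu(f)=\int f\,d\mu$. A *plan* is a probability measure $\gamma$ on $\Xi\times\Xi$ with first marginal $\hat P$. Its second marginal is denoted by $\gamma^{(2)}$. The ambiguity set is

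$$
\mathcal B=\{Q\in\mathcal P(\Xi):T(Q)\le\epsilon\},\qquad T(Q)=\min\{\gamma(c):\gamma\text{ a plan},\ \gamma^{(2)}=Q\}.\tag{2}
$$

The minimum is attained because the couplings of two given measures form a weakly compact set. For $c=\varrho^r$, the convex set $\mathcal B$ is the Kantorovich (or Wasserstein) ball of order $r$ and radius $\epsilon^{1/r}$.

Wozabal [17] reduced (1) by showing that, for $c(x,y)=\|x-y\|_1$ and $\hat P$ with $n$ atoms, the exposed and extreme points of $\mathcal B$ have at most $n+3$ atoms. The best possible count is now known to be $n+1$. A count, however, leaves three questions open.

i. Which measures are actually extreme?

ii. Which of them are exposed, and hence cannot be left out of a reduction of (1)?

iii. What takes the place of discreteness when $\hat P$ is not discrete?

Question (i) is answered, with no further assumptions, by a formula for the dimension of faces (Theorem 3.1 and Corollary 3.1). Question (ii) is answered for finitely supported $\hat P$ and $c=\varrho^r$ in Theorem 3.2. Theorem 3.3 answers it for arbitrary $\hat P$ when $\Xi$ is compact and $c$ is continuous and vanishes on the diagonal. For question (iii), Corollary 3.1 shows that mass can be split between at most one pair of points. Theorem 4.1 adds that, for norm costs on $\mathbb R^d$, all mass that is moved ends up on a Lebesgue null set.

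Section 2 reviews earlier work. Section 3 contains the description of $\mathcal B$ and the resulting reduction of (1). Section 4 treats the metric of order one, Section 5 gives examples, and Section 6 concludes.

## 2 Overview of earlier work

In [17] the bound $n+3$ is first proved for exposed points and then carried over to extreme points by a density argument (Theorem 3.3 and Corollary 3.1 of the 2008 preprint). Owhadi and Scovel [10] use Winkler's theorem on moment sets [16] to obtain $n+2$ on Borel subsets of Polish spaces.

Gao and Kleywegt [7] show that a solvable worst case expectation problem around an empirical measure has a solution with at most $n+1$ atoms, in which at most one sample point is split. Yue, Kuhn and Wiesemann [18] give a short proof of this sharp count. Chen, Fattahi and Shafiee [5] prove that, for convex-piecewise concave losses, least favorable distributions can be chosen with at most $n+m+1$ atoms, and that this is tight. See [9] for a survey. These results provide a set that contains the measures of interest. They do not decide whether a given measure is extreme, and Example 5.1 shows that having the form found in [7] is not sufficient.

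For general $\hat P$, duality and optimality conditions for a given loss are established in [3, 7]. In [7], worst case distributions are built from the nearest and farthest maximizers of a penalized loss, and our proof of Theorem 3.3 uses this idea. It is also known that uniqueness of optimal maps makes the transport cost strictly convex in one marginal [13, Section 7.2]. This is essentially the sufficiency of condition (I) below.

Several other ideas are borrowed. Testing extremality with bounded perturbations goes back to Douglas [6]; see [2] for a recent account, which concerns affine sections of the set of probability measures. Connectivity properties of optimal plans are used in the study of dual uniqueness, see [14]. The proof of Theorem 3.2 is an error bound argument in the spirit of Hoffman [8]. The density estimate in Lemma 4.1 is due to Santambrogio [12], and a related estimate is used by Champion and De Pascale [4].

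To our knowledge, the dimension formula, the two characterizations, the equality of extreme and exposed points for finite centres, and Theorem 4.1 are new. The bound $n+1$ reappears as a special case and is not claimed as new.

## 3 Reducing the ambiguity set

We look for a set $\mathcal B'\subseteq\mathcal B$, as small as possible, that can replace $\mathcal B$ in (1). The following notions are standard.

**Definition 3.1 (Faces, extreme and exposed points).** *For $Q\in\mathcal B$ let $D(Q)$ be the linear space of finite signed measures $\nu$ such that $Q\pm\tau\nu\in\mathcal B$ for some $\tau>0$. The smallest face of $\mathcal B$ containing $Q$ is $\mathcal F(Q)=\mathcal B\cap(Q+D(Q))$, and its dimension is $\dim D(Q)$. The point $Q$ is extreme if $D(Q)=\{0\}$. It is exposed if it is the only maximizer of $Q'\mapsto Q'(g)$ over $\mathcal B$ for some bounded continuous $g$.*

Call a plan $\gamma$ *admissible for $Q$* if $\gamma^{(2)}=Q$ and $\gamma(c)\le\epsilon$. These plans form a convex set. If $T(Q)=\epsilon$, they are exactly the optimal plans. Disintegrate $\gamma(dx,dy)=\hat P(dx)\gamma_x(dy)$ and put

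$$
\hat\gamma(dx,dy,dz)=\hat P(dx)\,\gamma_x(dy)\,\gamma_x(dz).
$$

Let $\pi_\gamma$ be the $(y,z)$-marginal of $\hat\gamma$. It is the law of two destinations drawn independently for the same source.

**Definition 3.2 (Split graph).** *The split graph of $Q\in\mathcal B$ has vertex set $\operatorname{supp}Q$. Two points $y\ne z$ are joined by an edge if $(y,z)\in\operatorname{supp}\pi_\gamma$ for some admissible $\gamma$. We set*

$$
s(Q)=\dim\operatorname{span}\{\delta_y-\delta_z:\{y,z\}\text{ is an edge}\}.
$$

*Further, $\chi(Q)=1$ if $T(Q)=\epsilon$ and $\hat\gamma\{c(x,y)\neq c(x,z)\}>0$ for some admissible $\gamma$. Otherwise $\chi(Q)=0$.*

**Remark:** The rank $s(Q)$ is finite if and only if there are finitely many edges, and it then equals the number of edges of a spanning forest. Moreover, for admissible $\gamma$ and $\hat P$-almost every $x$, the measure $\gamma_x\otimes\gamma_x$ is concentrated on the closed set $\operatorname{supp}\pi_\gamma$. Hence

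$$
\text{any two distinct points of }\operatorname{supp}\gamma_x\text{ form an edge.}\tag{3}
$$

**Theorem 3.1.** *For every $Q\in\mathcal B$,*

$$
\dim\mathcal F(Q)=s(Q)-\chi(Q),
$$

*where both sides may be infinite.*

*Proof.* Let $W$ be the set of signed measures $\eta$ on $\Xi\times\Xi$ that have first marginal zero and satisfy $|\eta|\le C\gamma$ for some constant $C$ and some $\gamma$ admissible for $Q$. Since admissible plans can be averaged, $W$ is a linear space. The cost $c$ is integrable under each of its elements. Put $S=\{\eta^{(2)}:\eta\in W\}$.

*Step 1: the relation between $D(Q)$ and $S$.* Let $Q\pm\tau\nu\in\mathcal B$, with admissible plans $\gamma^\pm$. Then $\gamma=(\gamma^++\gamma^-)/2$ is admissible for $Q$, and $\eta=(\gamma^+-\gamma^-)/(2\tau)$ belongs to $W$ and has $\eta^{(2)}=\nu$. If $T(Q)=\epsilon$, both plans $\gamma^\pm$ must have cost $\epsilon$, so $\eta(c)=0$.

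Conversely, let $\eta\in W$ with $|\eta|\le C\gamma$. For small $\tau>0$, the measures $\gamma\pm\tau\eta$ are plans with second marginals $Q\pm\tau\eta^{(2)}$ and costs $\gamma(c)\pm\tau\eta(c)$.

If $T(Q)<\epsilon$, we may average $\gamma$ with an optimal plan and assume $\gamma(c)<\epsilon$. Therefore $D(Q)=S$ in this case.

If $T(Q)=\epsilon$, then $\eta^{(2)}=0$ implies $\eta(c)=0$, since otherwise one of $\gamma\pm\tau\eta$ would be cheaper than an optimal plan. So $\ell(\eta^{(2)})=\eta(c)$ is a well defined linear functional on $S$, and $D(Q)=\ker\ell$.

*Step 2: the functional $\ell$.* Every $\eta\in W$ has the form $h\gamma$, with $\gamma$ admissible, $h$ bounded and $\int h(x,y)\gamma_x(dy)=0$ for almost all $x$. Hence, for $\gamma$-integrable $f$,

$$
\eta(f)=\int h(x,y)\,\big(f(x,y)-f(x,z)\big)\,d\hat\gamma.\tag{4}
$$

In the other direction, for admissible $\gamma$ and a Borel set $A\subseteq\Xi^3$, the formula

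$$
\eta_A(f)=\int_A\big(f(x,y)-f(x,z)\big)\,d\hat\gamma\tag{5}
$$

defines an element of $W$, with $|\eta_A|\le2\gamma$.

Let $T(Q)=\epsilon$. If $\chi(Q)=0$, then (4) gives $\ell=0$. If $\chi(Q)=1$, then by symmetry $A=\{c(x,y)>c(x,z)\}$ has positive $\hat\gamma$-measure for some admissible $\gamma$, and $\eta_A(c)>0$. Together with Step 1, this shows that $D(Q)$ always has codimension $\chi(Q)$ in $S$.

*Step 3: $\dim S=s(Q)$.* Let $S_0$ be the span in Definition 3.2. If $S_0$ is finite dimensional, the off-diagonal part of each $\pi_\gamma$ is concentrated on finitely many pairs, all of them edges. Applying (4) to functions of $y$ alone shows that $S\subseteq S_0$.

Suppose now that $S$ is finite dimensional, and let $(y_0,z_0)\in\operatorname{supp}\pi_\gamma$ with $\gamma$ admissible. Let $U_j,U_j'$ be the balls of radius $1/j$ around $y_0,z_0$, and put $A_j=\Xi\times U_j\times U_j'$. Then $\hat\gamma(A_j)>0$, and by (5)

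$$
\eta_{A_j}^{(2)}/\hat\gamma(A_j)\longrightarrow\delta_{y_0}-\delta_{z_0}\quad\text{weakly.}
$$

A finite dimensional subspace is weakly closed, so $S_0\subseteq S$. Thus, if one of the two spaces is finite dimensional, they coincide. □

The case of dimension zero gives the extreme points.

**Corollary 3.1.** *A measure $Q\in\mathcal B$ is extreme if and only if one of the following conditions holds.*

(I) *There is only one admissible plan for $Q$, and it is induced by a map.*

(II) *$T(Q)=\epsilon$, and there are points $y\ne z$ and a number $\kappa\ne0$ with the following property. For every optimal plan $\gamma$ and $\hat P$-almost every $x$, either $\gamma_x$ is a Dirac measure, or*

$$
\operatorname{supp}\gamma_x=\{y,z\}\quad\text{and}\quad c(x,y)-c(x,z)=\kappa.
$$

*If $c$ is finite, a measure with $T(Q)<\epsilon$ is extreme if and only if it is a Dirac measure.*

*Proof.* By Theorem 3.1, $Q$ is extreme if and only if $s(Q)=0$ or $s(Q)=\chi(Q)=1$. The equation $s(Q)=0$ says that every admissible plan is induced by a map. The average of two different such plans is not induced by a map, so this is equivalent to (I).

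Let $s(Q)=\chi(Q)=1$. Then there is exactly one edge $\{y,z\}$, and $\kappa=\ell(\delta_y-\delta_z)\neq0$. By (3), almost every $\gamma_x$ is a Dirac measure or has support $\{y,z\}$. For $A=A_0\times\{y\}\times\{z\}$ we have $\eta_A^{(2)}=\hat\gamma(A)(\delta_y-\delta_z)$, hence $\eta_A(c)=\kappa\hat\gamma(A)$. This reads

$$
\int_{A_0}\big(c(x,y)-c(x,z)-\kappa\big)\,\gamma_x(\{y\})\,\gamma_x(\{z\})\,\hat P(dx)=0.
$$

As the Borel set $A_0$ is arbitrary, (II) follows. Conversely, under (II) there is at most one edge, and if there is one then $\chi(Q)=1$.

Finally let $c$ be finite and $T(Q)<\epsilon$. Dirac measures are clearly extreme. Suppose that $Q$ is extreme and not a Dirac measure. Then (I) holds, say with the map $t$. For large $M$ the symmetric set

$$
A=\{(x,x'):t(x)\ne t(x'),\ c(x,t(x'))+c(x',t(x))\le M\}
$$

has positive $\hat P\otimes\hat P$-measure. Draw $(x,x')$ from $\hat P\otimes\hat P$, and send $x$ to $t(x')$ if $(x,x')\in A$ and to $t(x)$ otherwise. By symmetry this plan has second marginal $Q$. It has finite cost and is not induced by $t$. Mixing a small amount of it with the optimal plan gives a second admissible plan, a contradiction. □

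For discrete centres, the known bounds become an identity.

**Corollary 3.2.** *Let $\hat P$ be supported on $n$ points. Then the split graph of $Q\in\mathcal B$ has $k(Q)\le n$ connected components, and*

$$
|\operatorname{supp}Q|=k(Q)+\dim\mathcal F(Q)+\chi(Q).
$$

*In particular, extreme points have at most $n+1$ atoms.*

*Proof.* Let $\hat P=\sum_ip_i\delta_{x_i}$ and fix an admissible $\gamma$. The $n$ sets $\operatorname{supp}\gamma_{x_i}$ cover $\operatorname{supp}Q$, and by (3) each is a clique. So $k(Q)\le n$, and the support is finite if and only if $s(Q)$ is finite. In that case a spanning forest has $|\operatorname{supp}Q|-k(Q)=s(Q)$ edges. Now apply Theorem 3.1. □

**Remark:** For finitely supported $\hat P$ and $Q$ with $T(Q)=\epsilon$, both $s(Q)$ and $\chi(Q)$ can be read off from one optimal solution of the transportation problem with maximal support. Extremality can thus be tested by linear programming.

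We turn to exposed points. For finite centres, it turns out that every extreme point is a corner of $\mathcal B$. Let $\bar\varrho=\min(\varrho,1)$, and let $\bar d$ be the Kantorovich metric of order one for $\bar\varrho$.

**Theorem 3.2.** *Let $\hat P$ have finite support and let $c=\varrho^r$ with $r\ge1$. For every extreme point $Q$ of $\mathcal B$ there is a bounded Lipschitz function $g$ with*

$$
Q(g)-Q'(g)\ge\bar d(Q,Q'),\qquad\forall Q'\in\mathcal B.\tag{6}
$$

*In particular, the extreme and the exposed points of $\mathcal B$ coincide.*

*Proof.* By Corollary 3.2, $V=\operatorname{supp}Q$ is finite. By linear programming duality there are finitely many functions $a_l:V\to\mathbb R$ such that $T(q)=\max_lq(a_l)$ for all $q\in\mathcal P(V)$. Let $L=\{l:Q(a_l)=\epsilon\}$.

Suppose that a signed measure $\nu$ on $V$ has total mass zero and $\nu(a_l)=0$ for all $l\in L$. Then $Q\pm\tau\nu\in\mathcal B$ for small $\tau$, so $\nu=0$. Thus $\sum_{l\in L}|\nu(a_l)|$ is a norm on the signed measures of mass zero on $V$. Since $\bar d$ is bounded by the total variation norm, there is $C_1$ with

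$$
\bar d(Q,q)\le C_1\sum_{l\in L}|q(a_l)-Q(a_l)|,\qquad\forall q\in\mathcal P(V).\tag{7}
$$

Let $R:\Xi\to V$ be a Borel nearest point map, and let $M$ be the largest distance between an atom of $\hat P$ and a point of $V$. The inequality $a^r-b^r\le ra^{r-1}(a-b)$ gives, for every atom $x$ of $\hat P$ and every $y\in\Xi$,

$$
c(x,Ry)\le c(x,y)+C_2\,\bar\varrho(y,V),\qquad C_2=r(1+M)^r.
$$

Take $Q'\in\mathcal B$, let $q$ be its image under $R$, and put $\delta=\int\bar\varrho(y,V)\,Q'(dy)$. Then $\bar d(Q',q)\le\delta$ and $T(q)\le\epsilon+C_2\delta$. For $l\in L$, the number $u_l=q(a_l)-Q(a_l)$ is therefore at most $C_2\delta$, so $|u_l|\le2C_2\delta-u_l$.

Extend $C_1\sum_{l\in L}a_l$ to a bounded function $g_0$ on $\Xi$ that is $C_3$-Lipschitz for $\bar\varrho$. By (7),

$$
\bar d(Q,Q')\le\delta+2|L|C_1C_2\,\delta+Q(g_0)-q(g_0)\le C\delta+Q(g_0)-Q'(g_0),
$$

where $C=1+2|L|C_1C_2+C_3$ does not depend on $Q'$. Hence $g=g_0-C\bar\varrho(\cdot,V)$ satisfies (6). Exposed points are always extreme, which gives the last claim. □

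**Remark:** By (6), $Q$ remains the only maximizer if $g$ is perturbed by any function whose $\bar\varrho$-Lipschitz constant is less than one. So each extreme point is the unique worst case for an open set of Lipschitz losses.

For general centres the two notions differ (Example 5.2), and the exposed points are described through the dual problem. Let $\Xi$ be compact and $c$ finite and continuous. A *Kantorovich pair* for $Q$ is a pair of continuous functions $\varphi,\psi$ with

$$
\varphi(x)+\psi(y)\le c(x,y)\ \text{ for all }x,y,\qquad\hat P(\varphi)+Q(\psi)=T(Q).
$$

Such pairs exist, and equality holds in the first relation on the support of every optimal plan [13, Chapter 1]. For $x\in\operatorname{supp}\hat P$, the contact set

$$
Z(x)=\{y\in\operatorname{supp}Q:\varphi(x)+\psi(y)=c(x,y)\}
$$

is therefore non-empty and compact.

**Theorem 3.3.** *Let $\Xi$ be compact, and let $c$ be finite and continuous with $c(x,x)=0$ for all $x$. A measure with $T(Q)<\epsilon$ is exposed if and only if it is a Dirac measure. A measure with $T(Q)=\epsilon$ is exposed if and only if it has a Kantorovich pair for which one of the following conditions holds.*

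(a) *Some optimal plan is induced by a map $t$ such that, almost everywhere, $t(x)$ is the only minimizer of $c(x,\cdot)$ on $Z(x)$.*

(b) *The same holds with "maximizer" in place of "minimizer".*

(c) *There are $y\ne z$ and $\kappa\ne0$ such that, for almost every $x$, either $Z(x)$ is a singleton, or $Z(x)=\{y,z\}$ and $c(x,y)-c(x,z)=\kappa$.*

*Proof.* The first claim follows from Corollary 3.1, since $-\varrho(\cdot,y)$ exposes $\delta_y$. Let $T(Q)=\epsilon$. For a Kantorovich pair, let $\Gamma_Z$ be the set of plans with $\gamma(c)=\epsilon$ and $\gamma_x(Z(x))=1$ almost everywhere. It contains the optimal plans for $Q$. We compare both sides of the claimed equivalence with the condition

$$
\gamma^{(2)}=Q,\qquad\forall\gamma\in\Gamma_Z.\tag{8}
$$

*Step 1: $Q$ is exposed if and only if (8) holds for some pair.* Assume (8) and put $g=\psi-\varrho(\cdot,\operatorname{supp}Q)$. If $\gamma$ is admissible for $Q'\in\mathcal B$, then

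$$
Q'(g)\le\gamma(c)-\hat P(\varphi)\le\epsilon-\hat P(\varphi)=Q(g).
$$

Equality forces $\gamma\in\Gamma_Z$, hence $Q'=Q$.

Conversely, let $g$ expose $Q$. An optimal plan for $Q$ maximizes $\gamma^{(2)}(g)$ among all plans with $\gamma(c)\le\epsilon$, and the plan induced by the identity is a Slater point. So for some $\lambda\ge0$ this optimal plan maximizes $\gamma^{(2)}(g)-\lambda\gamma(c)$ among all plans. Put $u(x)=\max_y\,(g(y)-\lambda c(x,y))$, a continuous function. A measurable selection of maximizers shows that $Q(g)-\lambda\epsilon=\hat P(u)$.

If $\lambda>0$, then $(-u/\lambda,g/\lambda)$ is a Kantorovich pair, and each $\gamma\in\Gamma_Z$ satisfies $\gamma^{(2)}(g)=\hat P(u)+\lambda\epsilon=Q(g)$. If $\lambda=0$, then $g$ equals its maximum on $\operatorname{supp}Q$, so $\gamma^{(2)}(g)=Q(g)$ for any pair and any $\gamma\in\Gamma_Z$. In both cases (8) follows because $g$ exposes $Q$.

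*Step 2: each of (a), (b), (c) implies (8).* Under (a) or (b), the plan induced by $t$ is the only element of $\Gamma_Z$. Under (c), plans in $\Gamma_Z$ can differ only on the set where $Z(x)=\{y,z\}$. Their cost is an affine function, with slope $\kappa\ne0$, of the total mass sent from this set to $y$. That mass is therefore the same for all of them, and so is the second marginal.

*Step 3: (8) implies (a), (b) or (c).* Let $c_-(x)$ and $c_+(x)$ be the minimum and maximum of $c(x,\cdot)$ on $Z(x)$. Then $\hat P(c_-)\le\epsilon\le\hat P(c_+)$. Define $Z'(x)\subseteq Z(x)$ as

1. the set of minimizers, if $\hat P(c_-)=\epsilon$;
2. the set of maximizers, if $\hat P(c_-)<\epsilon=\hat P(c_+)$;
3. all of $Z(x)$, if both inequalities are strict.

The correspondence $Z$ has a closed graph. By the measurable maximum theorem and Castaing's theorem [1, Theorem 18.19 and Corollary 18.14], there are Borel maps $t_1,t_2,\dots$ whose values at $x$ form a dense subset of $Z'(x)$.

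In the first two cases the plan $\gamma_x=\sum_{j\ge1}2^{-j}\delta_{t_j(x)}$ has cost $\epsilon$. In the third case we obtain cost $\epsilon$ by mixing this plan, with a positive weight, with the plans induced by a minimizing and a maximizing selection. In each case we get $\gamma\in\Gamma_Z$ with $\operatorname{supp}\gamma_x=Z'(x)$ almost everywhere.

By (8), $\gamma$ is an optimal plan for $Q$, and by Step 1, $Q$ is extreme. Corollary 3.1 now shows that almost every $Z'(x)$ is a singleton or a fixed pair $\{y,z\}$ with a fixed cost difference $\kappa\neq0$. In the third case this is (c). In the first two cases $c(x,\cdot)$ is constant on $Z'(x)$, so only singletons occur, which gives (a) or (b). □

We can now state the reduction of problem (1). Let $\mathcal E$ be the set of measures in $\mathcal B$ that satisfy (I) or (II).

**Theorem 3.4.** *Let $\Xi\subseteq\mathbb R^d$ be closed and $c(x,y)=\|x-y\|^r$ for a norm and $r\ge1$. Suppose that, for every $w$, each of the functions $-F(w,\cdot)$ and $G(w,\cdot)$ is*

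1. *convex and weakly upper semicontinuous on $\mathcal B$, or*
2. *the expectation of a Borel function that is integrable under all measures in $\mathcal B$.*

*Then replacing $\mathcal B$ by $\mathcal E$ changes neither the objective function nor the feasible set of (1), and every worst case that is attained in $\mathcal B$ is attained in $\mathcal E$. If $\hat P$ has finite support, $\mathcal E$ is the smallest subset of $\mathcal B$ that contains a worst case distribution for every bounded Lipschitz loss.*

*Proof.* The set $\mathcal B$ is weakly closed, since $T$ is lower semicontinuous. It is tight, since

$$
Q(\|y\|>2M)\le\hat P(\|x\|>M)+\epsilon M^{-r},\qquad\forall Q\in\mathcal B,\ M>0.
$$

So $\mathcal B$ is compact, convex and metrizable (compare [18]), and its set of extreme points is $\mathcal E$ by Corollary 3.1.

A function of the first kind attains its maximum in $\mathcal E$ by Bauer's principle [1, Theorem 7.69]. For the second kind we use Choquet's theorem [11, Section 3]. It provides, for each $Q\in\mathcal B$, a probability measure $\sigma$ on $\mathcal E$ with $Q(f)=\int Q'(f)\,\sigma(dQ')$ for all bounded continuous $f$. By the monotone class theorem this identity extends to nonnegative Borel functions, and then to $Q$-integrable ones. Hence some $Q'\in\mathcal E$ satisfies $Q'(f)\ge Q(f)$.

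For finitely supported $\hat P$, Theorem 3.2 shows that no element of $\mathcal E$ can be omitted. □

## 4 A concrete metric

In this section $\Xi=\mathbb R^d$ and $c(x,y)=\|x-y\|$ for an arbitrary norm. This includes the metric used in [17]. Lebesgue measure is denoted by $\mathcal L$. If $\hat P$ has a density, extreme points need not be discrete, because part of the mass may stay in place. We show that the mass which does move is always concentrated on a null set. The reason is the following non-uniqueness property.

**Lemma 4.1.** *Let $E$ be compact with $\mathcal L(E)>0$, and let $\beta=\theta\mathcal L|_E$ with $\theta>0$. Let $\alpha$ be a measure of the same mass with compact support disjoint from $E$. Then some optimal coupling of $\alpha$ and $\beta$ is not concentrated on the graph of a map $y=t(x)$.*

*Proof.* For $0<\tau<1$ put $z_\tau(x,y)=(1-\tau)y+\tau x$, and write $\#$ for the image of a measure. Following [12], we first find an optimal coupling $\gamma$ with

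$$
(z_\tau)_\#\gamma\le\theta(1-\tau)^{-d}\mathcal L,\qquad\forall\tau\in(0,1).\tag{9}
$$

Choose finitely supported measures $\alpha_j\to\alpha$ on $\operatorname{supp}\alpha$, all of the same mass. Let $\gamma_j$ be an optimal coupling of $\alpha_j$ and $\beta$ for the cost $h_j(y-x)$, where $h_j(v)=\|v\|+\|v\|_2^2/j$ is strictly convex.

Suppose that $(x,y)$ and $(x',y')$ in $\operatorname{supp}\gamma_j$ have the same image under $z_\tau$. With $v=y-x$ and $v'=y'-x'$ we get

$$
y'-x=(1-\tau)v+\tau v',\qquad y-x'=\tau v+(1-\tau)v'.
$$

Cyclical monotonicity gives $h_j(v)+h_j(v')\le h_j(y'-x)+h_j(y-x')$. Strict convexity then forces $v=v'$, hence $x=x'$. So the parts of $\gamma_j$ that start at different atoms are mapped by $z_\tau$ to disjoint sets. The image of each part is the image of a measure below $\beta$ under a homothety of ratio $1-\tau$. Thus $\gamma_j$ satisfies (9).

The costs converge uniformly on compact sets. By the stability of optimal couplings [15, Theorem 5.20], a weak limit point $\gamma$ of $(\gamma_j)$ is optimal for the norm cost. The bound (9) passes to the limit.

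The measure $(z_\tau)_\#\gamma$ is concentrated within distance $O(\tau)$ of $E$. Since $E$ is compact, (9) shows that its mass outside $E$ tends to zero as $\tau\to0$. Fix $\tau$ so small that

$$
\gamma'=(1-\tau)^d\,\gamma|_{\{z_\tau\in E\}}
$$

is nonzero, and write $z=z_\tau(x,y)$. By (9), $z_\#\gamma'\le\beta$.

Disintegrate $\gamma(dx,dy)=\beta(dy)\gamma^y(dx)$ and set $\sigma(dx,dy,dx')=\gamma'(dx,dy)\,\gamma^{z}(dx')$. Both $(x,y)_\#\sigma$ and $(x',z)_\#\sigma$ are bounded above by $\gamma$. Hence

$$
\tilde\gamma=\gamma+\tfrac14\big[(x,z)_\#\sigma+(x',y)_\#\sigma-(x,y)_\#\sigma-(x',z)_\#\sigma\big]
$$

is a coupling of $\alpha$ and $\beta$, and $\tilde\gamma\ge\frac12\gamma+\frac14(x,z)_\#\sigma$. As $z$ lies on the segment from $x$ to $y$,

$$
\|x-z\|+\|x'-y\|\le\|x-z\|+\|z-y\|+\|x'-z\|=\|x-y\|+\|x'-z\|.
$$

So $\tilde\gamma$ is optimal as well. If it were concentrated on the graph of $t$, then $y=t(x)=z$ would hold $\sigma$-almost everywhere. This is impossible because $x\ne y$. □

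**Theorem 4.1.** *Let $c(x,y)=\|x-y\|$ on $\mathbb R^d$ and let $\hat P$ be arbitrary. If $Q$ is an extreme point of $\mathcal B$, or more generally lies in a face of finite dimension, then*

$$
Q=\hat P|_A+Q_s,
$$

*where $A$ is a Borel set and $Q_s\geq0$ is singular with respect to $\mathcal L$. In particular, no extreme point of $\mathcal B$ has a density.*

*Proof.* By Theorem 3.1 the split graph has finitely many edges. Let $V$ be the set of their endpoints. By (3), the part of any admissible plan with $y\notin V$ is concentrated on the graph of a map.

Let $\gamma$ be an optimal plan. We claim that the second marginal of $\gamma|_{\{x\ne y\}}$ is singular. The set $\{x\ne y\}$ is a countable union of products $U\times U'$ of disjoint compact balls. If the claim fails, the second marginal $\mu$ of some $\gamma|_{U\times U'}$ is not singular. Then $\mu\ge\beta=\theta\mathcal L|_E$ for some $\theta>0$ and some compact $E\subseteq U'\setminus V$ with $\mathcal L(E)>0$. The measure

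$$
\gamma'=\frac{d\beta}{d\mu}(y)\,\gamma|_{U\times U'}\le\gamma
$$

has second marginal $\beta$, and its first marginal is supported in $U$. Lemma 4.1 gives a coupling $\gamma''$ with the same marginals and no larger cost that is not concentrated on a graph. The plan $\gamma-\gamma'+\gamma''$ is admissible for $Q$, and its part with $y\notin V$ dominates $\gamma''$. This contradiction proves the claim.

Put $A=\{x:\gamma_x=\delta_x\}$. By (3), for almost every $x\notin A$, the inequality $\gamma_x(\{x\})>0$ implies $x\in V$. So $Q-\hat P|_A$ is the sum of the singular measure just considered and a measure on the finite set $V$.

If an extreme point $Q$ had a density, then $Q_s=0$ and $Q=\hat P$. But then $T(Q)=0<\epsilon$ and $Q$ is not a Dirac measure, contrary to Corollary 3.1. □

**Remark:** The theorem does not extend to order two. For the squared Euclidean cost and a centre with a density and finite second moment, Brenier's theorem [13, Chapter 1] shows that every $Q$ with $T(Q)=\epsilon$ satisfies (I). This includes translates of $\hat P$.

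## 5 Examples

The first example shows that the earlier necessary conditions are far from sufficient.

**Example 5.1.** Let $\Xi=\mathbb R$, $c(x,y)=|x-y|$ and $\epsilon=n\ge2$. Let $\hat P$ be uniform on $\{1,\dots,n\}$ and $Q$ uniform on $\{n+1,\dots,2n\}$. The measure $Q$ has $n$ atoms, satisfies $T(Q)=\epsilon$, and is obtained by moving each sample point optimally to a single location.

However, every coupling of $\hat P$ and $Q$ has cost $n$. So the split graph is complete, $s(Q)=n-1$ and $\chi(Q)=1$. By Theorem 3.1,

$$
\dim\mathcal F(Q)=n-2.
$$

Hence $Q$ is not extreme for $n\ge3$. For $n=2$ it is extreme, although its optimal plan is not unique.

The second example shows that finite support cannot be dropped from Theorem 3.2.

**Example 5.2.** Let $\Xi=[-1,2]$, $c(x,y)=|x-y|$ and $\epsilon=3/4$. Let $\mu$ be any probability measure concentrated on $[-1,0)$ with $0\in\operatorname{supp}\mu$, for instance $\mu=\sum_{j\ge1}2^{-j}\delta_{-1/j}$. Put

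$$
\hat P=\tfrac12\mu+\tfrac12\delta_0,\qquad Q=\tfrac12\mu+\tfrac14\delta_1+\tfrac14\delta_2.
$$

Every coupling costs at least $\int(y-x)\,d\gamma=3/4$, with equality if and only if $y\ge x$ almost surely. In that case the mass of $Q$ in $[-1,0)$ comes from $[-1,0)$. So $\frac12\mu$ is coupled with itself, and $y\ge x$ forces it to stay in place. The optimal plan is therefore unique and splits the atom at $0$ between $1$ and $2$. By (II), $Q$ is extreme.

The support of this plan contains $(0,0)$, $(0,1)$ and $(0,2)$. Hence $Z(0)\supseteq\{0,1,2\}$ for every Kantorovich pair, and (c) fails. Conditions (a) and (b) fail because there is no optimal map. By Theorem 3.3, $Q$ is not exposed.

## 6 Conclusion

For any centre and any nonnegative lower semicontinuous cost, the dimension of the face generated by a measure in a Kantorovich ball is the rank of its split graph, reduced by one when the transport budget restricts the splitting. The extreme points are thus the measures whose admissible plans either never split mass, or exhaust the budget and split only between one pair of points at a constant nonzero cost difference.

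For finitely supported centres in $\mathbb R^d$ and powers $r\ge1$ of a norm, these measures form the smallest set that contains a worst case for every bounded Lipschitz loss. In this sense the reduction begun in [17] cannot be carried further. For arbitrary centres and the metric of order one, discreteness is replaced by the concentration of all moved mass on a Lebesgue null set. The exposed points for general centres on non-compact spaces are not determined here.
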